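# Multi-Objective Generalized Linear Bandits with Only Pareto Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective generalized linear bandits in which no objective may ever get worse: the expected reward vector of each arm pulled must weakly dominate that of the previous arm. The arm set is convex, the learner starts from a status quo at the origin, and one arm is known to improve all objectives by a fixed margin. We show that a Pareto regret of $\tilde O(d^2\sqrt T)$ remains attainable for any number of objectives, where $d$ is the dimension and $T$ the horizon. Arriving at a fair point of the Pareto front is harder. We measure fairness by the egalitarian regret, which charges the shortfall of the objective that has gained least. Up to logarithmic factors, its minimax rate in $T$ rises from $\sqrt T$ to $T^{4/7}$ for two objectives, and to $T^{2/3}$ for three or more. If objectives may fall by a small amount $\tau$ below their earlier values, the first rate becomes $\min\{T^{4/7},\sqrt{T/\tau}\}$ and the second does not change.

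## 1 Introduction

Many sequential decisions are judged by several criteria at once. Multi-objective bandits [Drugan and Nowé, 2013] model such decisions by giving each arm a reward vector and comparing arms in the Pareto order. Lu et al. [2019] introduced multi-objective generalized linear bandits (MOGLB), where arms are feature vectors and each objective follows its own generalized linear model. Their algorithm, MOGLB-UCB, has $\tilde O(d\sqrt T)$ Pareto regret. To avoid favoring any objective, it draws each arm at random from an estimated Pareto front.

However, every switch between Pareto optimal arms with different rewards hurts some objective. This may be unacceptable when the objectives belong to different parties, each of whom can veto a change. The Pareto order itself suggests the appropriate rule: change the arm only if nobody loses. Can a learner that obeys this rule reach the Pareto front, and can it choose where to arrive?

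The question needs the structure of MOGLB. With unrelated arms, an untried arm can never be certified as an improvement. With features it can, and since the link functions are increasing, the improving directions form a convex cone. The difficulty comes from the order being partial. With one objective, an improvement never puts the optimum out of reach. With several, each improvement permanently excludes part of the front.

We answer both parts of the question for convex arm sets, given one arm known to improve on the status quo. The fair destination is the egalitarian arm, which maximizes the smallest gain over the status quo. The table shows the minimax rates in $T$ for $m$ objectives, up to logarithmic factors. We prove matching upper and lower bounds for the last column.

| Metric | Unconstrained | Only Pareto improvements |
|---|---|---|
| Pareto regret, $m\ge2$ | $T^{1/2}$ | $T^{1/2}$ |
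| Egalitarian regret, $m=2$ | $T^{1/2}$ | $T^{4/7}$ |
| Egalitarian regret, $m\ge3$ | $T^{1/2}$ | $T^{2/3}$ |

The exponents have the following informal explanation. Suppose that along an edge of the arm set, the worst-off objective changes by $+s$ or $-s$, while a second objective increases substantially. The learner has two ways to find the sign.

- It can measure the slope far from the front, at cost $s^{-2}$.
- It can go to the lower end of the edge and slide a fraction $r$ along it. This costs $1/(r^2s)$ if the sign is positive. It costs $rsT$ if the sign is negative, because the second objective forbids sliding back.

The best cost is $\min\{s^{-2},s^{1/3}T^{2/3}\}$, whose maximum over $s$ is $T^{4/7}$. A third objective that decreases along the edge forbids sliding altogether. This leaves $\min\{s^{-2},sT\}$, whose maximum is $T^{2/3}$.

Our main algorithm attains $T^{4/7}$ on every convex arm set. It rests on a geometric property of two objectives: a convex set of nearly egalitarian arms has an approximately least element in the Pareto order. We also determine the effect of tolerating small decreases, and we show that the $\sqrt T$ rate returns when all objectives have Lagrange multipliers with a known positive lower bound.

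## 2 Related Work

We review work on multiple objectives, on safety constraints, and on monotone decisions.

### 2.1 Multi-Objective Bandits

Drugan and Nowé [2013] defined the Pareto regret, and Lu et al. [2019] studied it for generalized linear rewards. For finitely many arms, Xu and Klabjan [2023] and Guan and Xu [2026] compare it with single-objective regret, and Xu [2026] combines it with balanced sampling of the front. Optimism can also aim at a chosen point of the front through a max-min scalarization [Paria et al., 2019]. None of these works restricts the order in which arms are pulled.

### 2.2 Conservative and Safe Bandits

Conservative bandits keep the cumulative reward above a baseline [Wu et al., 2016]. Safe linear bandits impose a constraint in every round [Amani et al., 2019; Khezeli and Bitar, 2020; Moradipari et al., 2020]. Our warm-up borrows their idea of exploring by small perturbations of a safe arm. In those problems the constraint is fixed, so exploration never makes the optimal arm infeasible.

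### 2.3 Monotone Decisions

The closest results concern arms that must move monotonically in a known order. For Lipschitz quasiconcave rewards on an interval, Chen [2021] and Jia et al. [2021] obtain the optimal rate $T^{3/4}$. Salem et al. [2022] obtain $\tilde O(\sqrt T)$ under smoothness and strong concavity, and Jia et al. [2022] treat parametric pricing. These works identify irreversible overshooting as a source of regret, and our lower bounds use a stopped change of measure, as Chen's does. In our problem the order is partial and unknown, and the exponent depends on the number of objectives.

Paths of Pareto improvements are classical when feedback is noiseless. They appear in the planning procedure of Drèze and de la Vallée Poussin [1971], and Champsaur [1976] studied which Pareto optima such procedures can reach. The egalitarian bargaining solution is due to Kalai [1977]. We know of no earlier regret analysis of such paths.

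## 3 Monotone Multi-Objective Generalized Linear Bandits

This section gives the notation, the model, the algorithms and their guarantees, in that order.

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$, use $\|\cdot\|$ for the Euclidean norm, and index the components of reward vectors by superscripts. Constants in $O(\cdot)$ may depend on the parameters $D,L,\kappa,\sigma,\rho$ defined below. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors in $d,m,T$ and $1/\delta$, where $\delta\in(0,1)$ is the failure probability. Throughout, $T\ge4$.

### 3.2 Learning Model

#### Problem Formulation

In round $t$, the learner pulls $x_t\in\mathcal X\subset\mathbb R^d$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, the component $y_t^i$ has mean $\mu_i(\theta_i^\top x_t)$. The coefficients $\theta_i$ are unknown. The links $\mu_i$, the horizon and the constants below are known.

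**Assumption 1.** The set $\mathcal X$ is compact and convex, lies in the unit ball, and contains the status quo $x_0=0$. Moreover, $\|\theta_i\|\le D$ for all $i$.

**Assumption 2.** There are $0<\kappa\le L$ such that $\kappa(z'-z)\le\mu_i(z')-\mu_i(z)\le L(z'-z)$ for $-D\le z\le z'\le D$.

**Assumption 3.** Each noise term $y_t^i-\mu_i(\theta_i^\top x_t)$ is conditionally $\sigma$-sub-Gaussian, with $\sigma>0$. The components may be dependent.

**Assumption 4.** The learner knows an arm $a\in\mathcal X$ and a number $\rho>0$ such that $\theta_i^\top a\ge\rho$ for all $i$.

Some knowledge like Assumption 4 is needed, since otherwise the first move away from the origin would be a blind guess. By subtracting constants from the rewards, we normalize $\mu_i(0)=0$. We extend each $\mu_i$ with slope $\kappa$ outside $[-D,D]$, so that Assumption 2 holds on all of $\mathbb R$.

Let $\mu_x^i=\mu_i(\theta_i^\top x)$. We write $x\preceq x'$ if $\mu_x^i\le\mu_{x'}^i$ for all $i$. Equivalently, $\theta_i^\top(x'-x)\ge0$ for all $i$.

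**Definition 1 (Monotonicity).** For $\tau\ge0$, a run is *$\tau$-monotone* if $\mu^i_{x_{t'}}\ge\mu^i_{x_t}-\tau$ for all $i$ and all $0\le t<t'\le T$. It is *monotone* if this holds with $\tau=0$, that is, if $x_0\preceq x_1\preceq\dots\preceq x_T$.

#### Performance Metric

**Definition 2 (Pareto regret).** The Pareto suboptimality gap and the Pareto regret are
$$\Delta x=\max_{x'\in\mathcal X}\min_{i}\,(\mu^i_{x'}-\mu^i_x),\qquad PR(T)=\sum_{t=1}^T\Delta x_t .$$

This is equivalent to the definition of Lu et al. [2019]. The gap $\Delta x_0$ of the status quo is the largest gain that all objectives can receive together. Our fairness metric asks the learner to deliver that gain to each of them.

**Definition 3 (Egalitarian regret).** Let $f(x)=\min_i\mu_x^i$ and $f^*=\max_{\mathcal X}f=\Delta x_0$. Then
$$ER(T)=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

Since $\Delta x\le f^*-f(x)$, we have $PR(T)\le ER(T)$. The metric also covers other destinations. Any Pareto optimal arm $x$ with positive gains maximizes $f$ once each objective $i$ is divided by $\mu_x^i$.

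Without the monotonicity constraint, the two metrics have the same rate. In the setting of Lu et al. [2019], pull the arm that maximizes the smallest upper confidence bound on the gains. Then $f^*-f(x_t)$ is at most the confidence width at $x_t$, and their analysis gives $ER(T)=\tilde O(d\sqrt T)$.

### 3.3 Algorithms

We use the constants
$$\lambda=\frac L\kappa,\qquad \omega=\frac{\rho}{2\lambda},\qquad c=\frac{\omega}{4D}\le\frac18,\qquad N=\lceil4d\log\log(d+2)\rceil+16,$$
together with
$$M=\frac{50\sigma^2N^2d}{\kappa^2}\log\frac{2mT}{\delta},\qquad \Lambda=(N+1)(D^2+M)=\tilde O(d^4),\qquad \eta=\min\{1,\Lambda/T\}.$$
Affine functions $\ell=(\ell_1,\dots,\ell_m)$ are *$s$-accurate on $\mathcal A$* if $|\ell_i(x)-\theta_i^\top x|\le s$ for all $i$ and all $x\in\mathcal A$.

Exploration is based on a standard consequence of optimal design.

**Lemma 1.** Let $\mathcal V\subset\mathbb R^d$ be nonempty and compact. There are $v_1,\dots,v_N\in\mathcal V$ and linear functionals $\alpha_1,\dots,\alpha_N$ such that every $v\in\mathcal V$ satisfies $v=\sum_j\alpha_j(v)v_j$ and $\sum_j|\alpha_j(v)|\le2\sqrt d$.

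The learner cannot visit the design points themselves, as they may be incomparable. Instead, it accumulates small steps towards them from a base point $q$.

> **Procedure PROBE$(q,\mathcal A,r,s)$**, for $q\in\mathcal X$, compact convex $\mathcal A\subseteq\mathcal X$, $0<r\le1$ and $0<s\le D$
>
> 1. Apply Lemma 1 to $\mathcal A-q$, and write $v_j=b_j-q$ with $b_j\in\mathcal A$.
> 2. For $j=0,\dots,N$, pull $z_j=q+\frac rN\sum_{l=1}^j(b_l-q)$ for $\lceil M/(rs)^2\rceil$ rounds. Let $\varphi_j^i$ be $\mu_i^{-1}$ of the average reward of objective $i$ in this block.
> 3. Return $\bar b=\frac1N\sum_jb_j$ and $\ell_i(x)=\varphi_0^i+\frac Nr\sum_{j=1}^N\alpha_j(x-q)(\varphi_j^i-\varphi_{j-1}^i)$.

Every algorithm starts by probing a small copy of $\mathcal X$, shifted in the direction of $a$.

> **Procedure WARM-UP$(s)$**, for $0<s\le D$
>
> 1. Let $\psi(x)=\frac c2\big(a+\frac\rho Dx\big)$. Obtain $\ell'$ from PROBE$\big(0,\psi(\mathcal X),1,\frac{c\rho s}{4D}\big)$.
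> 2. Return $\ell_i(x)=\frac{2D}{c\rho}\big(\ell_i'(\psi(x))-\ell_i'(\psi(0))\big)$.

For the Pareto regret, excluding parts of the front does no harm. The learner only needs to stay far enough below the front to certify its next exploration steps.

> **Algorithm 1 (CLIMB)**
>
> Set $s=\rho/32$, $\mathcal B=\mathcal X$ and $\ell=$ WARM-UP$(s)$. Let $z$ be the last arm pulled. Repeat:
>
> 1. Let $g=\max_{x\in\mathcal B}\min_i(\ell_i(x)-\ell_i(z))$, attained at $p$. Set $q=p-\frac{14s}{g}(p-z)$.
> 2. Let $\mathcal A=\{x\in\mathcal B:\ \ell_i(x)-\ell_i(q)\ge2s\text{ for all }i\}$.
> 3. Obtain $\bar b$ and a new $\ell$ from PROBE$(q,\mathcal A,1/3,s/4)$.
> 4. Set $z\leftarrow(q+\bar b+p)/3$, $\mathcal B\leftarrow\mathcal A$ and $s\leftarrow s/4$.

For the egalitarian regret, we adapt phased elimination [Lattimore and Szepesvári, 2020, Chapter 22]. Each stage probes from a point below all surviving arms. If the probe cannot be undone, we keep it ($\nu_k=r_k$) and contract the surviving set towards $\bar b_k$. This may discard the optimal arm, but it keeps every remaining candidate reachable.

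> **Algorithm 2 (RATCHET)**
>
> *Input:* a margin $H\ge\lambda$, an accuracy $s_1\le\omega/(48H)$, steps $r_k\in(0,1/2]$, and numbers $\nu_k\in\{0,r_k\}$.
>
> Set $s_k=c^{k-1}s_1$, $\mathcal B_1=\mathcal X$ and $\ell=$ WARM-UP$(s_1)$. For $k=1,2,\dots$:
>
> 1. With $\hat f(x)=\min_i\mu_i(\ell_i(x))$, let $\mathcal A_k=\{x\in\mathcal B_k:\ \hat f(x)\ge\max_{\mathcal B_k}\hat f-2Ls_k\}$.
> 2. Let $p_k$ minimize $\max_i\max_{x\in\mathcal A_k}(\ell_i(p)-\ell_i(x))$ over $p\in\mathcal A_k$.
> 3. Set $\gamma_k=24Hs_k/\omega$ and $q_k=(1-\gamma_k)p_k$.
> 4. Obtain $\bar b_k$ and a new $\ell$ from PROBE$(q_k,\mathcal A_k,r_k,s_{k+1})$.
> 5. Set $\mathcal B_{k+1}=(1-\nu_k)\mathcal A_k+\nu_k\bar b_k$.

All algorithms stop after round $T$. If inaccurate estimates make a step undefined or infeasible, the learner repeats its last arm from then on.

### 3.4 Theoretical Guarantees

Assumptions 1–4 are in force in all statements. We begin with the Pareto regret.

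**Theorem 1.** For every $m$, with probability at least $1-\delta$, the run of Algorithm 1 is monotone and
$$PR(T)=O(\sqrt{\Lambda T})=\tilde O(d^2\sqrt T).$$

Next we bound the egalitarian regret, reading $\sqrt{T/0}$ as $\infty$.

**Theorem 2.**

(a) For every $m$, there is a learner whose run, with probability at least $1-\delta$, is monotone and has $ER(T)=\tilde O(d^{4/3}T^{2/3})$.

(b) Let $m=2$ and $0\le\tau\le LD$. With the inputs given in Section 4.3 and with probability at least $1-\delta$, the run of Algorithm 2 is $\tau$-monotone and
$$ER(T)=\tilde O\Big(\min\big\{d^{12/7}T^{4/7},\ d^2\sqrt{T/\tau}\big\}\Big).$$

The dependence on $T$ and $\tau$ cannot be improved beyond logarithmic factors, even on a triangle. Fix reward distributions $(Q_z)_{|z|\le5}$, with means $\mu(z)$, that satisfy Assumptions 2 and 3 and
$$\mathrm{KL}(Q_z\|Q_{z'})\le\beta(z-z')^2$$
for some constant $\beta$. The logit, probit and Gaussian linear models all qualify.

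**Theorem 3.** Let $\mathcal X=\mathrm{conv}\{(0,0),(1,0),(0,1)\}$, $a=(1,0)$, $\rho=1$ and $D=5$, and let every objective use the family $(Q_z)$. Let $0\le\tau\le\kappa/8$. There is $c_1>0$, depending only on $\kappa$ and $\beta$, with the following property. For every learner and each case below, there is an instance on which, with probability at least $1/4$, either the run is not $\tau$-monotone or the stated inequality holds.

(a) For $m\ge3$: $ER(T)\ge c_1T^{2/3}$.

(b) For $m=2$: $ER(T)\ge c_1\min\{T^{4/7},\sqrt{T/\tau}\}$.

(c) For every $m$: $PR(T)\ge c_1\sqrt T$.

**Remark.** Part (c) is the usual single-objective bound, included for completeness. Parts (a) and (b) show that tolerance acts differently in the two regimes. With two objectives it starts to help at $\tau\approx T^{-1/7}$, and any constant tolerance restores the $\sqrt T$ rate. With three objectives, even the constant tolerance $\kappa/8$ leaves the rate at $T^{2/3}$.

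Finally, we identify a condition that removes the extra cost. Call an instance *$w_0$-balanced* if some probability vector $w$, with all $w_i\ge w_0$, satisfies
$$\sum_iw_i\big(\theta_i^\top x-\mu_i^{-1}(f^*)\big)\le0\qquad\text{for all }x\in\mathcal X.\tag{1}$$
By the minimax theorem, every instance is $0$-balanced. The $w_i$ are Lagrange multipliers of the egalitarian problem.

**Theorem 4.** For every $m$ and every known $w_0>0$, Algorithm 2 can be tuned so that, on every $w_0$-balanced instance, with probability at least $1-\delta$ its run is monotone and $ER(T)=\tilde O(d^2\sqrt T/w_0)$.

## 4 Analysis

We first analyze the two procedures and then prove the four theorems. Each round contributes at most $2LD$ to either regret. We will also use the following bound: if $0<s_{k+1}\le s_k/2$ for all $k$, and $A,B>0$, then
$$\sum_k\min\{As_k,\ B/s_k\}\le4\sqrt{AB}.\tag{2}$$
To see this, split the sum at $s_k=\sqrt{B/A}$ and bound each part by a geometric series.

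### 4.1 The Two Procedures

**Proof of Lemma 1.** Work in the span of $\mathcal V$, and let $k\le d$ be its dimension. The case $k=0$ is trivial. By compactness, there is a finite $\mathcal V'\subseteq\mathcal V$ with $\mathcal V\subseteq\sqrt2\,\mathrm{conv}(\pm\mathcal V')$.

We use the following known result. Every finite spanning subset of $\mathbb R^k$ carries a distribution $\pi$ whose matrix $G=\sum_j\pi_jv_jv_j^\top$ satisfies $v^\top G^{-1}v\le2k$ on that subset. For $k\ge3$, its support can be taken to have at most $4k\log\log k+16$ points [Todd, 2016; Lattimore et al., 2020, Theorem 4.4]. For $k\le2$, three points suffice [Kiefer and Wolfowitz, 1960].

Apply this to $\mathcal V'$, and pad the support to $N$ points using zero weights. Then $v^\top G^{-1}v\le4d$ on $\mathcal V$. Put $\alpha_j(v)=\pi_jv_j^\top G^{-1}v$, extended linearly to $\mathbb R^d$. We have $\sum_j\alpha_j(v)v_j=v$, and Cauchy–Schwarz gives $\sum_j|\alpha_j(v)|\le(v^\top G^{-1}v)^{1/2}\le2\sqrt d$. ∎

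**Lemma 2.** A call of PROBE$(q,\mathcal A,r,s)$ pulls only arms of $\mathcal X$, lasts at most $\Lambda/(rs)^2$ rounds, and ends at $(1-r)q+r\bar b$, where $\bar b\in\mathcal A$. If $q\preceq b$ for all $b\in\mathcal A$, then $q=z_0\preceq\dots\preceq z_N$. With probability at least $1-\delta$, every completed call returns functions that are $s$-accurate on its set $\mathcal A$.

**Proof.** Each $z_j$ is a convex combination of $q,b_1,\dots,b_j$, and $z_j-z_{j-1}=\frac rN(b_j-q)$. The bound on the duration follows from $rs\le D$. This proves the deterministic claims.

Let $e=rs/(5N\sqrt d)$. The arm and the length of a block are fixed when the block starts, and $\mu_i^{-1}$ is $1/\kappa$-Lipschitz. By the sub-Gaussian tail bound, $|\varphi_j^i-\theta_i^\top z_j|>e$ has conditional probability at most $\delta/(mT)$. There are at most $T$ blocks, so with probability at least $1-\delta$ no such event occurs. For $x\in\mathcal A$,
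$$\theta_i^\top x=\theta_i^\top z_0+\frac Nr\sum_j\alpha_j(x-q)\,\theta_i^\top(z_j-z_{j-1}).$$
Hence $|\ell_i(x)-\theta_i^\top x|\le e+4N\sqrt d\,e/r\le s$. ∎

All upper bounds below are proved on the event of Lemma 2.

**Lemma 3.** WARM-UP$(s)$ is monotone, lasts $O(\Lambda/s^2)$ rounds, and returns functions that are $s$-accurate on $\mathcal X$. Its arms satisfy $\theta_i^\top x_t\le\omega/4$ for all $i$. On the other hand, every arm $x$ with $f(x)\ge f^*-L\omega$ satisfies $\theta_i^\top x\ge\omega$ for all $i$.

**Proof.** Since $\rho\le D$, the point $\psi(x)$ is a convex combination of $0$, $a$ and $x$. By Assumption 4, $0\le\theta_i^\top\psi(x)\le cD=\omega/4$. The claims about the warm-up now follow from Lemma 2 and the identity $\psi(x)-\psi(0)=\frac{c\rho}{2D}x$.

For the last claim, note that $f^*\ge f(a)\ge\kappa\rho=2L\omega$. Thus $\mu_i(\theta_i^\top x)\ge L\omega$, which forces $\theta_i^\top x\ge\omega$. ∎

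### 4.2 Proof of Theorem 1

Define $P(x)=\max_{x'\in\mathcal X}\min_i\theta_i^\top(x'-x)$ and $K(x)=\{x'\in\mathcal X:x\preceq x'\}$. For all arms $x$ and $x'$,
$$\Delta x\le L\,P(x),\qquad P(x')\le P(x)-\min_i\theta_i^\top(x'-x).\tag{3}$$

We show by induction that the following hold at the start of every stage:

- The run so far is monotone, and its last arm is $\preceq z$.
- The set $\mathcal B$ is compact and convex, it contains $K(z)$, and $\ell$ is $s$-accurate on it.
- $P(z)\ge16s$.

For the first stage, these follow from Lemma 3, because $\theta_i^\top(a-z)\ge\rho-\omega/4\ge\rho/2=16s$.

Suppose they hold at the start of some stage. The maximum defining $P(z)$ is attained in $K(z)\subseteq\mathcal B$, so $g\ge P(z)-2s\ge14s$. Hence $q$ lies on the segment $[z,p]\subseteq\mathcal B$. Accuracy gives $\theta_i^\top(p-z)\ge g-2s>0$. Therefore $z\preceq q$, and
$$\theta_i^\top(p-q)\ge\frac{14s}{g}(g-2s)\ge12s.\tag{4}$$
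By (3), we also have
$$P(q)\le g+2s-\Big(1-\frac{14s}g\Big)(g-2s)\le18s.\tag{5}$$

Accuracy and the inclusion $K(q)\subseteq\mathcal B$ imply
$$\{x\in\mathcal X:\ \theta_i^\top(x-q)\ge4s\text{ for all }i\}\subseteq\mathcal A\subseteq K(q).\tag{6}$$
In particular, $p\in\mathcal A$. By Lemma 2, the probe is monotone and ends at $(2q+\bar b)/3$.

The new point $z'=(q+\bar b+p)/3$ is this last arm plus $(p-q)/3$, so it dominates the last arm. By (4) and $q\preceq\bar b$, we have $\theta_i^\top(z'-q)\ge4s$, and then (6) gives $K(z')\subseteq\mathcal A$. Finally, $z'+(p-q)/3=(\bar b+2p)/3$ is an arm, so $P(z')\ge4s=16(s/4)$. This completes the induction.

A stage that starts with accuracy $s$ lasts at most $144\Lambda/s^2$ rounds. By (3) and (5), each of its arms has gap at most $18Ls$. By (2), the stages contribute $O(\sqrt{\Lambda T})$ in total. The warm-up contributes $O(\min\{\Lambda,T\})=O(\sqrt{\Lambda T})$. ∎

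### 4.3 Proof of Theorem 2

**Part (a).** Run WARM-UP$(s)$ with $s=\omega\eta^{1/3}/2$. In all remaining rounds, pull a maximizer $\hat x$ of $\min_i\mu_i(\ell_i(x))$ over $\mathcal X$. Then $f(\hat x)\ge f^*-2Ls\ge f^*-L\omega$, so the run is monotone by Lemma 3.

If $\eta<1$, the regret is $O(\Lambda/s^2+Ts)=O(\Lambda^{1/3}T^{2/3})$. If $\eta=1$, the same bound follows from $ER(T)\le2LDT$.

**Part (b).** We need three lemmas on Algorithm 2, and only the second uses $m=2$. The sets $\mathcal B_{k+1}\subseteq\mathcal A_k\subseteq\mathcal B_k$ are compact and convex, and the functions $\ell$ used in Steps 1–2 of stage $k$ are $s_k$-accurate on $\mathcal B_k$. Put
$$f_k^*=\max_{\mathcal B_k}f,\qquad\zeta_{k,i}=\mu_i^{-1}(f_k^*).$$

The first lemma shows that the loss from keeping a probe is proportional to the product of its step and the current accuracy.

**Lemma 4.** Every $x\in\mathcal A_k$ satisfies $f(x)\ge f_k^*-4Ls_k$ and, for all $i$,
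$$\theta_i^\top x\ge\zeta_{k,i}-4\lambda s_k,\qquad\theta_i^\top x\ge\omega.\tag{7}$$
Moreover, $f_{k+1}^*\ge f_k^*-4L\lambda\nu_ks_k$.

**Proof.** We have $|\hat f-f|\le Ls_k$ on $\mathcal B_k$. Hence $\mathcal A_k$ contains a maximizer $x_k^*$ of $f$ over $\mathcal B_k$, and $f\ge f_k^*-4Ls_k$ on $\mathcal A_k$. Applying $\mu_i^{-1}$ gives the first inequality in (7). The second follows from Lemma 3, since $\mathcal A_k\subseteq\mathcal A_1$ and $4s_1\le\omega$.

The point $x=(1-\nu_k)x_k^*+\nu_k\bar b_k$ lies in $\mathcal B_{k+1}$. Since $\theta_i^\top x_k^*\ge\zeta_{k,i}$, inequality (7) for $\bar b_k$ gives $\theta_i^\top x\ge\zeta_{k,i}-4\lambda\nu_ks_k$. Applying $\mu_i$ proves the last claim. ∎

We say that $p_k$ is *nearly least* if
$$\theta_i^\top(p_k-x)\le12Hs_k\qquad\text{for all }i\text{ and all }x\in\mathcal A_k.\tag{8}$$

**Lemma 5.** If $m=2$, then every $p_k$ is nearly least.

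**Proof.** Suppose that $x,x'\in\mathcal A_k$ satisfy $\theta_1^\top x>\zeta_{k,1}+4\lambda s_k$ and $\theta_2^\top x'>\zeta_{k,2}+4\lambda s_k$. By (7), their midpoint $x''\in\mathcal A_k$ has $\theta_i^\top x''>\zeta_{k,i}$ for both $i$. Then $f(x'')>f_k^*$, which is impossible.

Therefore one of the two functions $\theta_i^\top x$ varies by at most $8\lambda s_k$ on $\mathcal A_k$. Let $p$ minimize the other function over $\mathcal A_k$. Then
$$\max_i\max_{x\in\mathcal A_k}\theta_i^\top(p-x)\le8\lambda s_k .$$
Step 2 minimizes an estimate of the left side whose error is at most $2s_k$. So the value at $p_k$ is at most $8\lambda s_k+4s_k\le12Hs_k$. ∎

**Lemma 6.** Suppose that every $p_k$ is nearly least, and let $\bar q_k=(1-\nu_k)q_k+\nu_k\bar b_k$. Then:

(i) The warm-up arms are $\preceq q_1$, stage $k$ is monotone starting from $q_k$, and $q_k\preceq\bar q_k$.

(ii) For all $i$, $\theta_i^\top(q_{k+1}-\bar q_k)\ge6Hs_k(1-2\nu_k)\ge0$.

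(iii) Every arm of stage $k$ has $f(x_t)\ge f_k^*-10LHs_k/c$.

**Proof.** Since $\gamma_k\le1/2$ and $0\in\mathcal X$, the point $q_k$ is an arm. By (7), $\theta_i^\top q_1\ge\omega/2$, so $q_1$ dominates the warm-up arms by Lemma 3. By (7) and (8), every $x\in\mathcal A_k$ satisfies
$$\theta_i^\top(x-q_k)\ge-12Hs_k+\gamma_k\omega=12Hs_k.\tag{9}$$
Together with Lemma 2, this proves (i).

Write $p_{k+1}=(1-\nu_k)x+\nu_k\bar b_k$ with $x\in\mathcal A_k$. Then
$$q_{k+1}-\bar q_k=(1-\nu_k)(x-q_k)-\gamma_{k+1}p_{k+1}.$$
Claim (ii) follows from (9) and $\gamma_{k+1}D=6Hs_k$.

For (iii), use (i), Lemma 4 and $\gamma_kD=6Hs_k/c$ to obtain
$$f(x_t)\ge f(q_k)\ge f(p_k)-L\gamma_kD\ge f_k^*-10LHs_k/c.\qquad∎$$

*Choice of steps.* Let $H=\lambda$ and $\bar r=\tau/(2LD)\le1/2$. For a parameter $\epsilon>0$, let $r_k^\circ=\min\{1/2,\epsilon/s_k\}$ and set
$$(r_k,\nu_k)=\begin{cases}(r_k^\circ,\ r_k^\circ)&\text{if }r_k^\circ\ge\bar r,\\(\bar r,\ 0)&\text{otherwise.}\end{cases}$$

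*Monotonicity.* By Lemmas 5 and 6, each stage is monotone, the warm-up arms lie below all later arms, and every arm pulled after stage $k$ is $\succeq\bar q_k$. If $\nu_k=r_k$, then $\bar q_k$ is the last arm of stage $k$. If $\nu_k=0$, then $\bar q_k=q_k$, and the arms of stage $k$ exceed $q_k$ by at most $2LD\bar r=\tau$ in each expected reward. So the run is $\tau$-monotone.

*Regret.* Both choices of $\epsilon$ below satisfy $1/\epsilon=O(T)$. Hence Lemma 4 gives, for every $k$,
$$f^*-f_k^*\le4L\lambda\sum_j\min\{s_j,\epsilon\}=O(\epsilon\log T).$$
By Lemma 6(iii), each round of stage $k$ costs a further $O(s_k)$. The stages with $s_k<2\epsilon$ therefore add $O(T\epsilon)$ in total. A stage with $s_k\ge2\epsilon$ has $r_k=\max\{\epsilon/s_k,\bar r\}$ and lasts $O(\Lambda/(r_ks_k)^2)$ rounds. Adding the warm-up, we obtain
$$ER(T)=O\Big(\frac{\Lambda}{s_1^2}+T\epsilon\log T+\Lambda\sum_k\min\Big\{\frac{s_k}{\epsilon^2},\frac1{\bar r^2s_k}\Big\}\Big).\tag{10}$$

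Let $\bar s=\omega/(48\lambda)$. If $\eta=1$, both claimed bounds follow from $ER(T)\le2LDT$, so we may evaluate (10) with $\Lambda=\eta T$. There are two tunings.

- Take $s_1=\bar s\eta^{2/7}$ and $\epsilon=\eta^{3/7}$. The sum in (10) is at most $2s_1/\epsilon^2$, so $ER(T)=O(\Lambda^{3/7}T^{4/7}\log T)$.
- If $\tau>0$, take $s_1=\bar s$ and $\epsilon=\sqrt{\eta/\bar r}$. By (2), the sum is at most $4/(\epsilon\bar r)$, so $ER(T)=O(\sqrt{\Lambda T/\tau}\,\log T)$.

Using the tuning with the smaller bound completes the proof. ∎

### 4.4 Proof of Theorem 3

Write an arm as $x=(u,v)$, and let $h=1-u-v\in[0,1]$. For a parameter $0<s\le1/2$, the instances $+$ and $-$ have
$$\theta_1^\pm=(1,\,1\pm s),\qquad\theta_2=(2,4),\qquad\theta_i=(4,2)\quad(i\ge3).$$
Their reward components are conditionally independent. Both instances satisfy Assumptions 1–4.

Objective 1 is the smallest at every arm, and $(\theta_1^\pm)^\top x=1-h\pm sv$. Therefore $f^*-f(x)\ge\kappa G^\pm(x)$, where
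$$G^-(x)=h+sv,\qquad G^+(x)=h+s(1-v).$$

Let $\bar\tau=\tau/(2\kappa)\le1/16$. We have $\theta_2^\top x=2+2(v-h)$ and $\theta_3^\top x=2+2(u-h)$. So a $\tau$-monotone run satisfies, for all $t<t'$,
$$v_{t'}\ge v_t-h_t-\bar\tau,\qquad\text{and, if }m\ge3,\qquad u_{t'}\ge u_t-h_t-\bar\tau.\tag{11}$$

Given $R>0$, call a run *good for $\pm$* if it is $\tau$-monotone in that instance and $\sum_tG^\pm(x_t)\le R$. Suppose that in each instance, the run is good for that instance with probability at least $3/4$. We derive a contradiction for a value of $R$ of the order claimed in the theorem.

To do so, we construct a test that runs the learner and names the right instance on every good run. The test may halt after seeing an arm and before seeing its reward. Suppose that $\sum_tv_t^2\le V$ always holds over the rounds whose rewards it sees. By the chain rule, the KL divergence between the two laws of the stopped history is at most $4\beta s^2V$. Their total variation distance is at least $1/2$, so Pinsker's inequality yields
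$$8\beta s^2V\ge1.\tag{12}$$
Below, $c_0\le1/100$ is a sufficiently small constant depending only on $\beta$.

**Part (a).** Let $R=c_0T^{2/3}$, $s=33R/T\le1/2$ and $n=\lfloor4R\rfloor+1\le T/2$. The test halts at the first $t\le n$ with $h_t\le1/4$. It answers $+$ if $v_t\ge u_t$, and $-$ otherwise. If there is no such round, it halts at round $n$ and answers arbitrarily.

On a good run such a round exists, because $\sum_th_t\le R$. In that round $u_t+v_t\ge3/4$.

If $v_t\ge u_t$, then (11) gives $v_{t'}\ge\frac38-\frac14-\frac1{16}=\frac1{16}$ in at least $T/2$ later rounds. Thus $\sum G^-\ge sT/32>R$, and the run is not good for $-$. If $v_t<u_t$, the same argument gives $1-v_{t'}\ge u_{t'}\ge1/16$, and the run is not good for $+$. So the test is correct on good runs.

The test sees at most $n-1\le4R$ rewards, so we may take $V=4R$. Then $s^2V=4\cdot33^2c_0^3$, which contradicts (12).

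**Part (b).** Let
$$R_0=\min\{T^{4/7},\sqrt{T/\bar\tau}\},\qquad R=c_0R_0,\qquad s=\frac{R_0^3}{2T^2},$$
$$r=\bar\tau+\frac{2R}{sT},\qquad n=\Big\lfloor\frac{2R}s\Big\rfloor+1 .$$
Then $s\le1/2$. Since $R_0\ge\sqrt T$, we have $2R/(sT)\le4c_0$, and hence $r\le1/2$ and $n\le T/2$.

The test halts and answers $+$ at the first $t\le n$ for which
$$v_t>h_t+r\qquad\text{or}\qquad h_1+\dots+h_t>R.$$
If there is no such round, it answers $-$ after seeing $x_n$.

Consider a run that is good for $-$. The second condition never holds. By (11), the first would force $v_{t'}>2R/(sT)$ in at least $T/2$ later rounds, and thus $\sum G^->R$. So the test answers $-$.

Conversely, suppose the test answers $-$. Then every $t\le n$ satisfies
$$G^+(x_t)\ge h_t+s(1-h_t-r)\ge s/2.$$
Thus $\sum G^+\ge ns/2>R$, and the run is not good for $+$. So the test is correct on good runs.

The test sees at most $2R/s$ rewards. In those rounds $v_t^2\le2h_t+2r^2$, and the $h_t$ sum to at most $R$. So we may take $V=2R+4Rr^2/s$. This gives
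$$s^2V\le2s^2R+8Rs\bar\tau^2+\frac{32R^3}{sT^2}=\frac{c_0R_0^7}{2T^4}+\frac{4c_0R_0^4\bar\tau^2}{T^2}+64c_0^3\le5c_0,$$
which contradicts (12).

**Part (c).** Here we instead give all objectives the coefficient $\theta_1^\pm$ and the same realized reward. Then $\Delta x\ge\kappa G^\pm(x)$, and the derivation of (12) is unchanged. Let $R=c_0\sqrt T$ and $s=3R/T$. Since $G^++G^-\ge s$, the test that picks the sign with the smaller $\sum_tG^\pm(x_t)$ is correct on good runs. With $V=T$ we get $s^2V=9c_0^2$, which contradicts (12). ∎

### 4.5 Proof of Theorem 4

Run Algorithm 2 with $H=\lambda/w_0$, $s_1=\omega/(48H)$, $r_k=c/2$ and $\nu_k=0$. By Lemma 4, $f_k^*=f^*$ for all $k$.

For $x\in\mathcal A_k$, the numbers $\theta_i^\top x-\zeta_{k,i}+4\lambda s_k$ are nonnegative by (7). Their $w$-weighted sum is at most $4\lambda s_k$ by (1). Thus each function $\theta_i^\top x$ varies by at most $4Hs_k$ on $\mathcal A_k$. In particular, $p_k$ is nearly least, and Lemma 6 applies.

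The last arm $z$ of stage $k$ satisfies
$$\theta_i^\top(z-q_k)=\frac c2\,\theta_i^\top(\bar b_k-q_k)\le\frac c2\Big(4Hs_k+\frac{6Hs_k}c\Big)\le6Hs_k.$$
Lemma 6(ii) gives $\theta_i^\top(q_{k+1}-q_k)\ge6Hs_k$. Hence $z\preceq q_{k+1}$, and the whole run is monotone.

Stage $k$ lasts $O(\Lambda/s_k^2)$ rounds, each costing $O(Hs_k)$. By (2), the stages contribute $O(H\sqrt{\Lambda T})$. The warm-up contributes $O(\min\{T,H^2\Lambda\})=O(H\sqrt{\Lambda T})$. ∎

## 5 Conclusion and Future Work

On convex arm sets with a known improving arm, a learner that makes only Pareto improvements can still approach the Pareto front at the $\sqrt T$ regret rate. In the worst case, reaching the egalitarian point costs $T^{4/7}$ with two objectives and $T^{2/3}$ with three or more, up to logarithmic factors.

We have not determined the optimal dependence on $d$, $\kappa$ or $\rho$. Our algorithms use the horizon, and we have not analyzed their running time. It also remains open whether one learner can attain the bound of Theorem 4 without knowing $w_0$ while keeping the worst-case rates of Theorem 2.
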